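# Short Proofs for Active Learning with Large Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Friedman states that a halfspace with margin $A$ can be learned to error $\epsilon$, with probability one, from $O(d\log(d/(A\epsilon)))$ labels. It assumes that the support of the distribution contains the unit sphere, the origin is positive, and one negative instance is known. We prove this theorem in full from binary search and the Pythagorean theorem.

Friedman derives it from a general theorem on convex sets of "fully covered" hypotheses. We show that the general theorem is false as stated, and that it becomes true when the coverage is uniform. Our proof of the corrected version is also short and self-contained. It uses neither Grünbaum's theorem nor dimension reduction.

## 1 Introduction

A margin assumption turns the learning of a halfspace into a search for its parameters, since any hypothesis with nearly the right parameters has small error. Friedman [Fri] used this observation to obtain non-asymptotic bounds for active learning that hold with probability one. In this paper we give elementary proofs of such bounds.

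The difficulty lies with halfspaces whose boundaries miss the origin. Even on a circle these can require $\Omega(1/\epsilon)$ labels, because a short negative arc is hard to find [Das05]. The result announced in Friedman's introduction, his Theorem 13, says that one negative instance removes this obstacle whenever the support contains the unit sphere.¹ It includes his Theorem 12, in which the support is the whole ball. He deduces it from his general Theorem 8. That argument cuts the feasible region through its center of gravity, applies Grünbaum's theorem [Grü60], projects away thin directions, and tracks the volume through the projections.

Related methods have since been developed for contextual search. Lobel, Paes Leme and Vladu [LPV18] analyze projected volumes. Liu, Paes Leme and Schneider [LPS21] avoid projections by adding a small ball to the feasible region, and Gollapudi et al. [GGK+21] cut through the center of gravity of the enlarged region. Adapting the last method is the shortest earlier route we know to a bound of Friedman's type. It still rests on Grünbaum's theorem, and through it on the Brunn–Minkowski inequality. Without a margin, point location [HKLM20] and its robust version [Sha26] give high probability bounds, with extra logarithmic factors and much longer proofs.

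We prove three results, none of which relies on a theorem from these papers.

* **Theorem 9** is Friedman's Theorem 13 at full strength, with explicit constants. We move a negative point to the middle of the negative arc on each of $d-1$ great circles, and the analysis is a telescoping sum. Adding one coordinate at a time is the "dimension coupling" of Chen, Hassani and Karbasi [CHK17], who treat halfspaces through the origin. What we add is that the midpoint of the arc does not depend on the unknown offset, as in the classical construction of the center of a circle.
* **Theorem 6** is a corrected form of Friedman's Theorem 8. It borrows the added ball from [LPS21, GGK+21]. In place of Grünbaum's theorem it uses one change of variables and one scalar inequality.
* **Theorem 7** shows that the correction is necessary. We do not prove Friedman's Theorem 8 as printed, because it fails already in dimension three.

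Section 2 contains the general theorem and the counterexample. Section 3 treats the sphere, and needs only the definitions and Lemma 3 from Section 2. We conclude in Section 4.

¹ Friedman's introduction abbreviates the bound to $Cd\log(1/(A\epsilon))$. His theorems have $d$ inside the logarithm, as do ours. The two forms have the same order when $A\epsilon\le 1/d$. We do not revisit his Theorem 5, which he applies only to obtain Theorem 12.

## 2 General Theory

Instances are drawn independently from a distribution $D$ on the closed unit ball $B\subset\mathbb R^d$. Drawing an instance is free, and only labels are counted. The *smooth support* $S$ is the compact set of points all of whose neighborhoods have positive probability. Any open set that meets $S$ almost surely receives an instance.

As in [Fri], a parameter $w\in\mathbb R^d$ labels $x$ positive if $w\cdot x\le1$ and negative otherwise. The target $w^*$ lies in a known set $W$.

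**Definition 1** *The sure sample complexity is the least $T$ such that some algorithm, for every admissible target, almost surely requests at most $T$ labels and returns a halfspace with error at most $\epsilon$.*

**Definition 2** *A parameter $w$ has margin $\hat A$ if $\Pr[\,|w\cdot x-1|\le\gamma\,]\le\gamma/\hat A$ for every $\gamma>0$.*

The algorithm is given $\epsilon\in(0,1)$ and a margin, and the admissible targets are those having that margin.

### 2.1 Large Margins

The margin enters the upper bounds only through the following observation from [Fri].

**Lemma 3** *Let $F,G$ be affine functions with $|F-G|\le\gamma$ on $B$. Then the halfspaces $\{F\le0\}$ and $\{G\le0\}$ disagree with probability at most $\Pr[\,|F|\le\gamma\,]$.*

Proof: Where they disagree, $0$ lies between $F(x)$ and $G(x)$, so $|F(x)|\le\gamma$. QED

In particular, any $w$ within distance $\hat A\epsilon$ of $w^*$ has error at most $\epsilon$.

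### 2.2 Applying Convex Optimization

Friedman calls $w$ *fully covered* if the hyperplane $w\cdot x=1$ contains $d$ linearly independent points of $S$. His Theorem 8 asserts that $O(d\log(d\phi/(\hat A\epsilon)))$ labels suffice when $W$ is convex, has diameter $\phi$, and consists of fully covered points. We need to quantify the independence.

**Definition 4** *A parameter $w$ is $\kappa$-covered if for every unit vector $u$ there is an $x\in S$ with $w\cdot x=1$ and $|u\cdot x|\ge\kappa$.*

By compactness of the sphere, $w$ is fully covered exactly when it is $\kappa$-covered for some $\kappa>0$. We will require one $\kappa$ to serve for all of $W$. Since $S$ is compact, it then serves for the closure of $W$ as well.

For a compact convex set $K$ and an interior point $w$, put

$$\sigma_K(g)=\max_{a\in K}\,g\cdot a,\qquad \Phi(K,w)=\int_{\mathbb R^d}e^{\,g\cdot w-\sigma_K(g)}\,dg .$$

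The integrand decays exponentially, locally uniformly in $w$. So $\Phi$ is finite and can be differentiated in $w$ under the integral. Three properties are immediate from the formula:

* Translating $K$ and $w$ together does not change $\Phi$.
* Enlarging $K$ cannot increase $\Phi$.
* $\Phi(\lambda K,\lambda w)=\lambda^{-d}\Phi(K,w)$ for $\lambda>0$.

The next lemma says that cutting away the minimizer of $\Phi$ raises the minimum by a constant factor.²

**Lemma 5** *Let $c$ minimize $\Phi(K,\cdot)$ over a convex set $V\subset\operatorname{int}K$. If $L\subseteq K$ is compact and convex and $c\notin L$, then $\Phi(L,w)\ge\frac98\Phi(K,c)$ for every $w\in V\cap\operatorname{int}L$.*

Proof: Translate so that $c=0$. Write $f(g)=e^{-\sigma_K(g)}$ and $t=g\cdot w$. Then $\Phi(K,c)=\int f$. Also $\int tf\ge0$, since this is the derivative of $\Phi(K,\cdot)$ at its minimizer in the feasible direction $w$.

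As $0\notin L$, some vector $\nu$ has $\nu\cdot a<0$ for all $a\in L$. Scale it so that $\nu\cdot w=-2$. Both $\sigma_L(g)$ and $\sigma_L(g+\nu)$ are at most $\sigma_K(g)$. Split the integral for $\Phi(L,w)$ at $t=-1$, and replace $g$ by $g+\nu$ in the part $t\le-1$. This gives

$$\Phi(L,w)\ \ge\ \int\left(e^{t}\,\mathbf 1_{t>-1}+e^{t-2}\,\mathbf 1_{t\le1}\right)f\ \ge\ \frac98\int(1+t)f\ \ge\ \frac98\int f .$$

The middle inequality holds pointwise. For $t\le-1$ its right side is not positive. For $-1<t\le1$ use $e^t\ge1+t$ and $e^{-2}>\frac18$. For $t>1$ use $e^t\ge et\ge\frac e2(1+t)$. QED

² The function $\Phi(K,w)$ is $d!$ times the volume of the polar of $K-w$. Its logarithm is, up to normalization, the universal barrier of [NN94], and its unconstrained minimizer is the Santaló point. We use none of these facts. Measuring progress by the optimal value of a centering problem is familiar from [TKE88, Vai96], and the shrinking step in the next proof comes from the usual analysis of cutting planes [Nem94]. We have not found Lemma 5 in the literature.

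**Active Polar Algorithm**

1. Let $V$ be the closure of $W$. Set $\delta=\hat A\epsilon$, $N=16d$ and $\rho=\kappa\delta/(3N^2)$.
2. Repeat:
   * (a) Let $c$ minimize $\Phi(V+\rho B,\cdot)$ over $V$.
   * (b) If $V\subseteq c+\delta B$, return $c$. Otherwise choose $a\in V$ with $\|a-c\|>\delta$.
   * (c) Wait for an instance $x$ with $|c\cdot x-1|<\rho$ and $|(a-c)\cdot x|>\kappa\delta$, and label it.
   * (d) Intersect $V$ with $\{w: w\cdot x\le1\}$ if $x$ is positive, and with $\{w: w\cdot x\ge1\}$ otherwise.

**Theorem 6** *Let $W$ be convex with diameter $\phi$, and let every $w\in W$ be $\kappa$-covered, where $\kappa>0$. Then the sure sample complexity is at most*

$$20\,d\,\ln\left(1+\frac{768\,d^2\phi}{\kappa\hat A\epsilon}\right).$$

Proof: The conditions in step (c) define an open set, which meets $S$ because $c$ is $\kappa$-covered. So each wait ends almost surely. The target always stays in $V$, so the output has error at most $\epsilon$ by Lemma 3.

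Put $K=V+\rho B$ and $P=\Phi(K,c)$. Since $c+\rho B\subseteq K\subseteq c+(\phi+\rho)B$, we always have

$$(\phi+\rho)^{-d}\ \le\ P/\Phi(B,0)\ \le\ \rho^{-d}.$$

It therefore suffices to show that every label multiplies $P$ by at least $e^{1/20}$.

Use primes for the values after a label, and suppose that $P'<e^{1/20}P$. Given $b\in V$, shrink $K'$ and $c'$ toward $b$:

$$L=\frac{NK'+b}{N+1}\subseteq K,\qquad w=\frac{Nc'+b}{N+1}\in V\cap\operatorname{int}L .$$

Then $\Phi(L,w)=(1+1/N)^dP'<e^{1/16+1/20}P<\frac98P$. Lemma 5 forces $c\in L$, which says that

$$c-\frac{b-c}{N}\in K'\qquad\text{for every }b\in V.\tag{1}$$

Let $\ell(y)=\pm(y-c)\cdot x$. By steps (c) and (d), the sign can be chosen so that $\ell\ge-\rho$ on $V'$. Then $\ell\ge-2\rho$ on $K'$, and (1) gives $\ell\le2N\rho$ on $V$. Hence $\ell\le(2N+1)\rho$ on $K'$, and (1) now gives $\ell\ge-N(2N+1)\rho$ on $V$. Thus $|\ell(a)|\le3N^2\rho=\kappa\delta$, contrary to step (c). QED

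### 2.3 Full Coverage Is Not Enough

Theorem 6 differs from Friedman's assertion by the factor $1/\kappa$ inside the logarithm. His argument needs such a factor after its first projection. The target is then only near the remaining affine subspace. If a cut is almost parallel to that subspace, this small displacement can decide the label.

The following example exploits this gap. It combines the disjoint arcs of [Das05] with instances that provide full coverage but reveal almost nothing about the arcs.

**Theorem 7** *There are a distribution $D$ on the unit ball of $\mathbb R^3$ and a bounded convex set $W$ of fully covered parameters with the following property. For all large $n$, the sure sample complexity with $\hat A=1/n$ and $\epsilon=1/(3n)$ is at least $n-1$. This holds even if the algorithm knows $D$ and may label any point of $S$.*

Friedman's Theorem 8 would give $O(\log n)$. So it fails even if its constant may depend on $D$ and $W$.

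Proof: Let $W=\{(z,t)\in\mathbb R^2\times\mathbb R:\|z\|\le2,\ 2\le t<3\}$. On $[\frac13,\frac23]$ define $\psi(s)=\exp(-1/(s-\frac13))$, with $\psi(\frac13)=0$. Then $0\le\psi\le e^{-3}$ and $0\le\psi'\le9e^{-3}<\frac12$. Let $D$ give equal weight to two kinds of instances:

* *rim* instances $(u,0)$, with $u$ uniform on the unit circle;
* *axial* instances $(\psi(s)y,s)$, with $s$ uniform on $[\frac13,\frac23]$ and $y$ independently uniform on $\{(0,0),(1,0),(0,1)\}$.

*Coverage.* Fix $w=(z,t)\in W$ and $y$. On axial instances $w\cdot x-1$ equals

$$F(s)=ts-1+\psi(s)\,z\cdot y .$$

We have $F'\ge1$ and $F(\frac13)<0<F(\frac23)$. So $F$ has a unique root, and $\psi>0$ there. The three choices of $y$ give three linearly independent points of $S$, so $w$ is fully covered.

*Targets.* Let $n\ge6$ and $\alpha=\pi/n$. Take $z_1,\dots,z_n$ of length $1/\cos\alpha$ in equally spaced directions, and put

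$$w_{jk}=(z_j,1/s_k),\qquad s_k=\frac13+\frac{2^n+k}{n2^{n+1}}\qquad(1\le k\le2^n).$$

On the rim, $w_{jk}$ is negative on an open arc of length $2\pi/n$. These arcs are disjoint for distinct $j$.

*Margin.* Since $F'\ge1$, an axial instance satisfies $|w_{jk}\cdot x-1|\le\gamma$ with probability at most $6\gamma$. For a rim instance, the angle $\theta$ between $u$ and $z_j$ is uniform on $[0,\pi]$, and

$$|z_j\cdot u-1|\ \ge\ |\cos\theta-\cos\alpha|\ =\ 2\sin\frac{\theta+\alpha}2\,\sin\frac{|\theta-\alpha|}2\ \ge\ \frac{2|\theta-\alpha|}{\pi n}.$$

The corresponding probability is therefore at most $n\gamma$. So every $w_{jk}$ has margin $1/n$.

*Lower bound.* For the target $w_{jk}$ we have $|F(s_k)|\le2e^{-n}$, so the root of $F$ is within $2e^{-n}$ of $s_k$. Call an axial instance *close to $k$* if $|s-s_k|\le2e^{-n}$. If it is not close to $k$, its label under $w_{jk}$ does not depend on $j$. For large $n$ the spacing of the $s_k$ exceeds $4e^{-n}$, so each instance is close to at most one $k$.

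Suppose that $n-2$ labels suffice. There are finitely many $w_{jk}$, so we can fix the unlabeled instances and the algorithm's random choices so that it succeeds on all of them. The algorithm becomes a binary decision tree of depth at most $n-2$. The tree contains fewer than $2^n$ queries, so there is a $k$ to which none is close.

Follow the path that answers axial queries as this $k$ dictates and calls every rim query positive. Each query excludes at most one $j$. Hence two targets $w_{ik}$ and $w_{jk}$ follow the path and receive the same output. They disagree with probability at least $1/n>2\epsilon$, a contradiction. QED

The example also shows that the term $\log(1/\kappa)$ in Theorem 6 has the right order when $d=3$. All the $w_{jk}$ lie in the compact convex part of $W$ where $\frac1{2n}\le\frac1t-\frac13\le\frac1n$. There, for large $n$, each root of $F$ is at least $\frac13+\frac1{3n}$. The three covering points then have determinant at least $e^{-6n}/3$ in absolute value, so we may take $\log(1/\kappa)=O(n)$. Theorem 6 gives $O(n)$ labels, matching the lower bound.

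## 3 Applications

We now turn to distributions whose support contains the unit sphere. Here no cutting planes are needed. Write the positive side of the target as $h(v,v_0)=\{x\in B: v\cdot x\le v_0\}$, with $\|v\|=1$.

**Definition 8** *The halfspace $h(v,v_0)$ has geometric margin $A$ if $\Pr[\,|v\cdot x-v_0|\le\gamma\,]\le\gamma/A$ for every $\gamma>0$.*

A parameter $w$ with margin $\hat A$ has geometric margin $\hat A/\|w\|$. The targets in Theorem 7 have norm less than 4, so that counterexample applies to either notion of margin.

We make the same assumption as Friedman does for his Theorems 12 and 13.

**Assumption 1** *The origin is positive, and the algorithm is given a negative instance $x_-$.*

Thus $0\le v_0<v\cdot x_-$. The negative points of the sphere form a cap centered at $v$, and $x_-/\|x_-\|$ lies in this cap. A great circle through a point of the cap meets it in an arc. Whatever $v_0$ may be, the midpoint of that arc is the point of the circle nearest to $v$.

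**Active Midpoint Algorithm**

1. Extend $e_1=x_-/\|x_-\|$ to an orthonormal basis $e_1,\dots,e_d$. Set $p_1=e_1$ and $m=\lceil\log_2(4\pi\sqrt d/(A\epsilon))\rceil$.
2. For $k=2$ to $d$:
   * (a) Let $x(\theta)=p_{k-1}\cos\theta+e_k\sin\theta$.
   * (b) Treating $0$ as negative and $\pm\pi$ as positive, bisect each of $[0,\pi]$ and $[-\pi,0]$ a total of $m$ times. At each step label $x(\theta)$ at the midpoint, and keep the half whose ends have different labels.
   * (c) Let $\beta_+$ and $\beta_-$ be the negative ends of the two final intervals. Set $p_k=x\big((\beta_++\beta_-)/2\big)$ and $q_k=x(\beta_+)$.
3. Return $h(p_d,\ p_d\cdot q_d)$.

**Theorem 9** *Let $d\ge2$,³ let $S$ contain the unit sphere, and let Assumption 1 hold. Then the sure sample complexity for targets with geometric margin $A$ is at most*

$$2(d-1)\left\lceil\log_2\frac{4\pi\sqrt d}{A\epsilon}\right\rceil .$$

Proof: The algorithm uses exactly this many labels. Suppose first, as Friedman does, that we can label the exact points we ask for. We use only $0\le v_0\le v\cdot e_1$, and we allow points with $v\cdot x=v_0$ to receive either label.

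Let $\eta=\pi2^{-m}$. We show by induction on $k\ge2$ that

$$v\cdot p_k\ge v_0,\qquad |v\cdot q_k-v_0|\le\eta,\qquad (v\cdot p_k)^2\ge(v\cdot p_{k-1})^2+(v\cdot e_k)^2-\eta^2.\tag{2}$$

The unit vector $p_{k-1}$ lies in the span of $e_1,\dots,e_{k-1}$, so it is orthogonal to $e_k$. We can write

$$v\cdot x(\theta)=r\cos(\theta-\theta_0),\qquad r^2=(v\cdot p_{k-1})^2+(v\cdot e_k)^2\le1 .$$

We know that $v\cdot p_{k-1}\ge v_0\ge0$. If $r=0$, then $v_0=0$ and (2) is trivial. Otherwise put $\alpha=\arccos(v_0/r)$. We may take $|\theta_0|\le\alpha\le\pi/2$, so the interval $I=[\theta_0-\alpha,\theta_0+\alpha]$ contains $0$ and lies in $[-\pi,\pi]$.

Angles in $(-\pi,\pi)$ are negative in the interior of $I$ and positive outside $I$. So $\beta_\pm$ lies in $I$ and within $\eta$ of $\theta_0\pm\alpha$, which gives the second claim. The mean of $\beta_+$ and $\beta_-$ lies in $I$ and within $\eta$ of $\theta_0$. This gives the first claim, and the third because $\cos^2\xi\ge1-\xi^2$.

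Sum the third claim over $k$. Since $\sum_k(v\cdot e_k)^2=1$, we get $(v\cdot p_d)^2\ge1-d\eta^2$. As $0\le v\cdot p_d\le1$, it follows that $\|p_d-v\|^2=2(1-v\cdot p_d)\le2d\eta^2$. Therefore

$$\max_{x\in B}\big|\,p_d\cdot(x-q_d)-(v\cdot x-v_0)\big|\ \le\ 2\|p_d-v\|+\eta\ <\ 4\sqrt d\,\eta .\tag{3}$$

Since $4\sqrt d\,\eta\le A\epsilon$, Lemma 3 bounds the error by $\epsilon$. This proves the theorem in Friedman's model.

Exact points are in fact unnecessary. Answer each query with the label of a drawn instance within distance $\tau$ of it, which almost surely arrives. We claim that for some $\tau>0$, depending only on $d$ and $m$, the maximum in (3) is still less than $4\sqrt d\,\eta$.

If not, work in the coordinates $e_1,\dots,e_d$ and take failing runs with $\tau\to0$. There are finitely many answer sequences, and the set $\{(v,v_0):\|v\|=1,\ 0\le v_0\le v\cdot e_1\}$ is compact. So along a subsequence the answers are the same and the targets converge. For the limiting target every answer is correct, except possibly at points with $v\cdot x=v_0$. By continuity the maximum is at least $4\sqrt d\,\eta$ for this target, contradicting (3). QED

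³ When $d=1$, the instance $x_-$ determines $v$, and in Friedman's model ordinary bisection handles $v_0\in[0,1]$. Label the nearest support points on either side of the current midpoint. If their labels agree, the interval is halved. Otherwise the midpoint is a threshold with error zero. By Lemma 3 we may stop when the interval has length at most $A\epsilon$.

### 3.1 Some algorithmic comments

Once the basis is chosen, the Active Midpoint Algorithm needs $O(d)$ arithmetic and trigonometric operations to form each query. So on the sphere, efficient computation does not cost the extra factor of $d$ in labels paid by the ellipsoid variant in [Fri].

We make no efficiency claim for the Active Polar Algorithm, whose centering step minimizes a $d$-dimensional integral. As in [Fri], the number of unlabeled instances is almost surely finite for both algorithms, but has no bound independent of $D$.

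## 4 Conclusions

Friedman's bound for the sphere follows from $2(d-1)$ binary searches and a telescoping sum of squares. His general bound requires uniform coverage. With that correction it follows from a single potential that grows by a constant factor with every label.

Theorem 7 shows that the dependence on $\kappa$ is unavoidable, and that Theorem 6 has the right dependence in dimension three. We have not determined the best joint dependence on $d$ and $\kappa$, or whether the factor $\sqrt d$ can be removed from the logarithm in Theorem 9 by an equally short argument.

## References

[CHK17] L. Chen, H. Hassani, and A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. In *AAAI*, 2017. arXiv:1603.03515.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

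[Fri] E. J. Friedman. Convex optimization for active learning with large margins. Manuscript, Cornell University.

[GGK+21] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2106.04819.

[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10(4):1257–1261, 1960.

[HKLM20] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020. arXiv:2004.11380.

[LPS21] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

[LPV18] I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 66(5), 2018. arXiv:1611.00829.

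[Nem94] A. Nemirovski. *Efficient Methods in Convex Programming*. Lecture notes, Technion, 1994.

[NN94] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[Sha26] D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

[TKE88] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Doklady*, 37, 1988.

[Vai96] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
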